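# Maximum Likelihood Embedding of Logistic Random Dot Product Graphs Is Spectral up to Degree $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic random dot product graph is fitted by maximizing a nonconvex likelihood over unbounded latent positions. O'Connor, Médard and Feizi proposed a spectral solution. Its justification assumes that the unknown maximizer has short, evenly sized positions, and they left the behavior of that maximizer open. We study the unconstrained problem in any fixed dimension $d$, at the signal scale of the detectability threshold, and find a transition at average degree $n^{2/3}$. For every diverging degree below this scale, maximum likelihood has the value and the accuracy of a spectral embedding, and it attains the Kesten–Stigum threshold. Above this scale, in graphs of vanishing density and for $d\ge2$, every near-maximizer concentrates on a vanishing fraction of the nodes. It is then uncorrelated with the truth at every fixed signal-to-noise ratio.

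## 1 Introduction

Communities in a graph are commonly sought in one of two ways: by computing eigenvectors, or by fitting a generative model. Spectral methods are fast, and their limits are well understood. In the symmetric two-block Stochastic Block Model (SBM) with diverging degree, a suitably regularized eigenvector is informative down to the Kesten–Stigum threshold, below which no estimator is [2]. Model-based methods are usually justified by the expectation that maximum likelihood (ML) is at least as accurate.

O'Connor, Médard and Feizi [1] connected the two approaches through the logistic Random Dot Product Graph (RDPG). They replaced the nonlinear part of its log-likelihood by a quadratic and obtained a spectral algorithm. Their analysis assumes that the ML positions are short and of comparable length. They noted that their algorithm would inherit the optimal recovery thresholds if the ML positions shrink and if ML attains those thresholds. They left the asymptotics of the ML estimator as an open problem.

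Later analyses of this likelihood constrain the parameters. Ma, Ma and Yuan [3], Li et al. [4], and Tian, Sun and He [5] prove error rates or limit laws over bounded parameter sets, with signals far above the detectability threshold. At the scale of that threshold, Lesieur, Krzakala and Zdeborová [6] used a quadratic expansion to compare general likelihoods with Gaussian ones. The closest rigorous result is that of Grant, Jagannath and Ko [7], who give a variational formula for rank-one ML when the rescaled coordinates lie in a fixed compact set. Under that constraint all fitted inner products are small, so the expansion is valid on the whole feasible set.

In this paper we remove the constraint. The answer depends on the average degree $D$.

- If $1\ll D\ll n^{2/3}$, the quadratic approximation gives the global maximum to leading order. We compute that maximum and the correlation of every near-maximizer with the truth.
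- If $n^{2/3}\ll D\ll n$ and $d\ge2$, the spectral solution collects a vanishing fraction of the attainable gain in log-likelihood. Near-maximizers use a few distant nodes to memorize edges, and their correlation with the truth tends to zero.

The exponent has a short explanation. The logistic penalty dominates its quadratic approximation until squared lengths reach order $n/D$. A group of $k$ such nodes pays about $k^2n/D$ on its internal non-edges, so a budget of order $n$ buys about $\sqrt D$ of them. They touch $D^{3/2}$ edges, which is negligible compared with $n$ exactly when $D\ll n^{2/3}$.

## 2 Logistic Random Dot Product Graphs

### 2.1 Definitions

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. The logistic RDPG with positions $v_i\in\mathbb R^d$ joins $i$ and $j$ independently with probability $g(v_i\cdot v_j)$, where $g(x)=1/(1+e^{\mu-x})$. As in the derivation in [1], the offset $\mu$ is given. Put
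$$p=g(0),\qquad D=np,\qquad \Gamma=p\sqrt D=(D/n^{2/3})^{3/2}.$$
Throughout, $d$ is fixed, $p\to0$ and $D\to\infty$. Limits of random quantities are in probability, and "whp" means with probability tending to one.

Let $J$ have zeros on the diagonal and ones elsewhere, and let $B=A-pJ$. The letter $X$ always denotes a matrix $VV^T$, where $V\in\mathbb R^{n\times d}$ has rows $v_i$. The log-likelihood relative to $X=0$ is
$$F(X)=\sum_{i<j}\big(B_{ij}X_{ij}-f(X_{ij})\big)=\tfrac12\langle B,X\rangle-\tfrac12\Pi(X),$$
where
$$f(x)=\log(1-p+pe^x)-px\ge0,\qquad \Pi(X)=\sum_{i\ne j}f(X_{ij}).$$

**Definition 1 (ML embedding).** Let $F^*=\sup_XF(X)$. An ML embedding is any sequence $\hat X=\hat V\hat V^T$ with $F(\hat X)\ge F^*-o(n)$.

This includes exact maximizers whenever they exist.

**Definition 2 (Weak-signal model).** Edges are independent, with probabilities
$$P_{ij}=p\Big(1+\frac{z_i\cdot z_j+o(1)}{\sqrt D}\Big)\quad\text{uniformly in }i\ne j,\qquad P_{ii}=0.$$
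The rows $z_i$ of $Z\in\mathbb R^{n\times d_0}$ are deterministic and uniformly bounded, $d_0$ is fixed, and
$$\tfrac1nZ^T\mathbf 1\to0,\qquad \tfrac1nZ^TZ\to\operatorname{diag}(\theta_1,\dots,\theta_{d_0}),\qquad\theta_1\ge\dots\ge\theta_{d_0}>0.$$

We assume this model from now on. It contains the logistic RDPG with true Gram matrix $X^0=ZZ^T/\sqrt D$, and $d$ need not equal $d_0$. Set $\theta_a=0$ for $a>d_0$, and define
$$\rho(\theta)=\begin{cases}\theta+1/\theta,&\theta>1,\\2,&\theta\le1,\end{cases}\qquad\rho_a=\rho(\theta_a),\qquad\Phi=\frac14\sum_{a\le d}\rho_a^2 .$$
For $d_0\ge1$ we measure accuracy by
$$\operatorname{corr}(X,X^0)=\frac{\langle X,X^0\rangle}{\|X\|_F\|X^0\|_F}.$$

**Definition 3 (Spectral embedding).** Let $T$ be the set of nodes of degree above $D+D^{3/4}$. Obtain $\tilde A$ by deleting all edges that meet $T$. Let $\lambda_a,e_a$ be the eigenvalues, in decreasing order, and the unit eigenvectors of $M=(\tilde A-pJ)/\sqrt D$. The spectral embedding is
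$$X^{\rm sp}=\frac n{\sqrt D}\sum_{a\le d}\lambda_ae_ae_a^T.$$

The likelihood $F$ is always computed on the untrimmed graph. When $D\gg\log^2n$, the set $T$ is empty whp.

**Algorithm 1** (from [1], with $\mu$ given). Compute the top $d$ eigenvectors of $B$. Maximize $F$ over nonnegative combinations of their outer products by logistic regression. Return the result $X^{\rm alg}$.

### 2.2 Maximum-Likelihood Inference below Degree $n^{2/3}$

We derive the first theorem through a series of lemmas, which are proved in Section 5. The first describes the quadratic problem. Put
$$S=ZZ^T/n,\qquad Q(Y)=\tfrac12\langle M,Y\rangle-\tfrac14\|Y\|_F^2 .$$

**Lemma 1.** *The following hold for all $1\ll D\ll n$.*

*(a) $\|M\|=O(1)$ whp, and $\lambda_a(M+sS)\to\rho((1+s)\theta_a)$ for fixed $a$ and $s>-1$. In particular, the maximum of $Q$ over positive semidefinite matrices of rank at most $d$ tends to $\Phi$.*

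*(b) $F^*/n\ge\Phi-o(1)$.*

*(c) If $D\gg\log^2n$ and $\theta_d>1$, then $F(X^{\rm alg})/n\to\Phi$ and $\|X^{\rm alg}-X^{\rm sp}\|_F=o(\|X^{\rm sp}\|_F)$.*

The difficulty is the matching upper bound. For negative $x$ the penalty $f(x)$ grows only linearly, so no entrywise comparison with $px^2/2$ is possible. Positive semidefiniteness restores the comparison after summation. Write $m_t(X)=\sum_iX_{ii}1\{X_{ii}>t\}$.

**Lemma 2.** *Let $K=o(1/p)$. For every $\epsilon\in(0,1)$ there is $t$ such that, for large $n$, every $X$ with $\max_iX_{ii}\le K$ satisfies*
$$\Pi(X)\ge(1-\epsilon)\frac p2\|X\|_F^2+p\,m_t(X)^2-\epsilon n.$$

For the rest of this subsection assume $\Gamma\to0$, and take $K=\sqrt D+\log^2n$. Call $H=\{i:X_{ii}>K\}$ the set of *hubs*, and let $L$ be its complement. Hubs are defined by the embedding and need not have unusual degrees. Let $X^L$ be obtained by moving all hubs to the origin. Put
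$$Y=\frac{\sqrt D}nX^L,\qquad\tau=\operatorname{tr}Y,\qquad R=\sum_{\text{non-edges }\{i,j\}\text{ meeting }H}\log\frac1{1-g(X_{ij})}.$$
The next lemma says that hubs cannot pay for their non-edges.

**Lemma 3.** *Whp, uniformly over $X$,*
$$F(X)\le F(X^L)-R/2+o(n)(1+\tau).$$

These estimates give a bound on the entire parameter space.

**Lemma 4.** *For every $\epsilon>0$ there is $t$ such that whp every $X$ satisfies*
$$\frac{F(X)}n\le Q(Y)+\epsilon(1+\|Y\|_F^2)-\frac{D}{4n^2}m_t(X^L)^2-\frac R{2n}.$$

It remains to exclude hubs that barely affect the likelihood but dominate the embedding.

**Lemma 5.** *For an ML embedding, $Q(Y)\to\Phi$ and $\sum_{i\in H}\hat X_{ii}=o(n/\sqrt D)$. Moreover, $Y=\sum_{a\le d}u_au_a^T$ for orthogonal vectors with $\|u_a\|^2\to\rho_a$ and $\|Mu_a-\rho_au_a\|\to0$.*

**Theorem 1.** *Suppose $1\ll D\ll n^{2/3}$, and let $\hat X$ be any ML embedding.*

*(i) $F^*/n\to\Phi$.*

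*(ii) If $d_0\ge1$, then*
$$\operatorname{corr}(\hat X,X^0)\to\frac{\sum_{a\le d:\ \theta_a>1}(\theta_a^2-\theta_a^{-2})}{\big(\sum_{a\le d}\rho_a^2\big)^{1/2}\big(\sum_{a\le d_0}\theta_a^2\big)^{1/2}}.$$
*The limit is positive if and only if $\theta_1>1$.*

*(iii) If $\theta_d>\max(1,\theta_{d+1})$, then $\|\hat X-X^{\rm sp}\|_F=o(\|X^{\rm sp}\|_F)$.*

*(iv) If $\theta_d>1$ and $D\gg\log^2n$, then Algorithm 1 returns an ML embedding.*

Parts (i)–(iii) allow $D$ to diverge arbitrarily slowly. For $D\ll\log n$, the extreme eigenvalues of the untrimmed matrix $B$ are produced by high-degree nodes [8]. The likelihood needs no trimming in this range, because its own penalty suppresses those nodes.

### 2.3 Maximum-Likelihood Inference above Degree $n^{2/3}$

When $\Gamma\to\infty$, about $1/p$ hubs become affordable. A typical node has a bounded number of neighbors among them, and its position can record where those neighbors are.

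**Lemma 6.** *Suppose $\Gamma\to\infty$. There are constants $c,C>0$ such that whp*
$$\frac{F^*}n\ge\begin{cases}1.15,&d=1,\\c\log\min(\log\Gamma,1/p)-C,&d=2,\\c\log\min(\Gamma,1/p)-C,&d\ge3.\end{cases}$$

**Theorem 2.** *Suppose $n^{2/3}\ll D\ll n$ and $d\ge2$, and let $\hat X$ be any ML embedding.*

*(i) $F^*/n\to\infty$.*

*(ii) Some set of $o(n)$ nodes carries a fraction $1-o(1)$ of $\sum_i\|\hat v_i\|^2$. If $d_0\ge1$, then $\operatorname{corr}(\hat X,X^0)\to0$, whatever the values of the $\theta_a$.*

*(iii) For every $\eta>0$, whp there is a unit vector $w$ such that fewer than $\eta n$ nodes satisfy $D^{1/4}\hat v_j\cdot w\ge\eta$.*

*If instead $d=1$ and $\theta_1\le1.45$, then $F^*/n\ge\Phi+0.005$ whp.*

Thus the exponent $2/3$ in Theorem 1 is optimal in every dimension. Part (ii) shows that the hypothesis of comparable lengths in [1] fails in this range. Part (iii) shows that discarding $o(n)$ outliers does not restore the geometry. When $d=d_0$, the true positions $z_i$ put a positive fraction of the nodes at positive distance on each side of every hyperplane through the origin.

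## 3 Performance over the Stochastic Block Model

Consider two equal communities, with edge probability $a/n$ within and $b/n$ between them. Here $D=(a+b)/2$ and $d_0=1$, and we suppose that $(a-b)/\sqrt{2(a+b)}\to\theta>0$.

Let $1\ll D\ll n^{2/3}$ and $d=1$. By Theorem 1, the squared cosine between the ML position vector and the label vector tends to $(1-\theta^{-2})_+$. No estimator has positive limiting correlation for $\theta\le1$ [2]. Unconstrained ML therefore attains the optimal threshold for partial recovery, as hoped in [1].

Now fix $\theta>1$, take $d=2$, and let $D=n^\alpha$. Then
$$\operatorname{corr}(\hat X,X^0)\to\begin{cases}\dfrac{\theta^2-\theta^{-2}}{\theta\sqrt{(\theta+1/\theta)^2+4}},&0<\alpha<2/3,\\[2mm]0,&2/3<\alpha<1.\end{cases}$$
The top eigenvector of $B$ is equally informative in the two ranges.

The Erdős–Rényi graph is the case $d_0=0$. Below degree $n^{2/3}$, the likelihood ratio statistic $2F^*$ is asymptotic to $2dn$, twice the number of parameters. For $d\ge3$ and $2/3<\alpha<1$, it is at least of order $n\log n$.

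## 4 Discussion

The spectral approximation of [1] is globally valid at leading order for $1\ll D\ll n^{2/3}$, with no assumption on the maximizer. Beyond that range the two estimators separate, and for $d\ge2$ it is maximum likelihood that loses the signal. Bounds on the positions are then a substantive part of the estimator.

Our comparisons of log-likelihoods have accuracy $o(n)$. We do not claim that a likelihood ratio tends to one. We have not treated the window $D\asymp n^{2/3}$, bounded degrees, or a jointly estimated offset. For $d=1$ and $D\gg n^{2/3}$, we have shown that the spectral value is beaten near the detectability threshold, but the correlation of the ML embedding remains open.

## 5 Proofs

Constants $c,C>0$ may depend on $d$ and on the model. We first collect some elementary facts.

*The penalty.* An edge contributes $\log(g(X_{ij})/p)\le\log(1/p)$ to $F$. A non-edge contributes $\log\frac{1-g(X_{ij})}{1-p}\le2p$. Each contribution is at most $|X_{ij}|$ in modulus. From $f'=g-p$ and $f''=g(1-g)$ we get
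$$f(x)=(1+o(1))\,p(e^x-1-x)\quad\text{uniformly on bounded intervals}.\tag{1}$$
From $f(x)\ge\frac x2f'(\frac x2)$ we get
$$f(x)\ge\tfrac x8\min\{1,p(e^{x/2}-1)\}\ge\tfrac1{16}\min(x,px^2)\qquad(x\ge0).\tag{2}$$

*Cones.* Partition $\mathbb R^d$ into $N=N(d)$ cones, within each of which $v\cdot v'\ge\frac12\|v\|\|v'\|$. Let $s_k$ be the $k$th largest diagonal entry of $X$. One cone contains at least $k/N$ of the $k$ longest positions, so
$$\Pi(X)\ge ck^2f(s_k/2)\qquad(k\ge2N).\tag{3}$$

*The graph.* Whp all degrees are at most $\Delta=2D+\log^2n$. The probability that some set of $s$ nodes has more than half of its pairs joined is at most $[n(8p)^{(s-1)/4}]^s$. Hence whp
$$\text{at least half of the pairs in every set of }s\ge s_0\text{ nodes are non-edges}.\tag{4}$$
Here we may take $s_0=\log n$ in general, and $s_0=20$ when $\Gamma\to0$, since then $p\le n^{-1/3}$.

Bernstein's inequality gives $\Pr(i\in T)\le e^{-c\sqrt D}$. Let $\delta_i$ count the deleted edges at $i$. Then $\delta_i\le\deg i$ and $\Pr(\delta_i>0)\le CDe^{-c\sqrt D}$. By Cauchy–Schwarz, $\mathbb E\delta_i^2\to0$ uniformly, so
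$$\textstyle\sum_i\delta_i^2=o(n).\tag{5}$$
Together with (1), this gives
$$F(X)/n=Q(\sqrt DX/n)+o(1)\quad\text{if }\max_{i,j}|X_{ij}|\to0\text{ and }\|X\|_F=O(n/\sqrt D).\tag{6}$$

**Proof of Lemma 1.** This proof uses standard random matrix tools: trimming as in [9], the nonbacktracking estimates of [8], and the finite-rank perturbation argument of [10].

Let $W=(A-P)/\sqrt D$, and let $\tilde W$ be $W$ with the rows and columns in $T$ set to zero. Those rows and columns of $P$ have Frobenius norm $O(p\sqrt{n|T|})=o(1)$. Hence
$$\|M-\tilde W-S\|\to0.\tag{7}$$

*Step 1: $\|\tilde W\|\le2+o(1)$.* Theorem 2.5 of [8] concerns a symmetric matrix with independent centered upper entries. Suppose the entries are bounded by $1/q$, their variances are at most $\kappa/n$ and have row sums at most one, and $\max(2,q)\le n^{1/13}\kappa^{-1/12}$. Then its nonbacktracking matrix has spectral radius at least $1+\epsilon$ with probability at most $Cn^{3-cq\log(1+\epsilon)}$. Apply this to $W/(1+o(1))$, with $\kappa=2$ and $q=\min(\sqrt D,n^{1/14})$. The nonbacktracking spectral radius of $W$ is therefore at most $1+o(1)$.

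For $x>\max|W_{ij}|$, Lemma 4.1 of [8] says that $x$ is a nonbacktracking eigenvalue exactly when the following matrix is singular:
$$E_{ii}(x)=1+\sum_j\frac{W_{ij}^2}{x^2-W_{ij}^2},\qquad E_{ij}(x)=-\frac{xW_{ij}}{x^2-W_{ij}^2}\quad(i\ne j).$$
Since $E(x)\to I$ as $x\to\infty$, whp $E(x)\succ0$ for any fixed $x>1$. Outside $T$ we have $\sum_jW_{ij}^2\le1+o(1)$ and $\sum_j|W_{ij}|^3=o(1)$. Restricting $E(x)$ to these nodes gives $\tilde W\preceq(x+1/x+o(1))I$. Let $x\downarrow1$, and repeat for $-W$.

*Step 2: spectral measures.* Let $\sigma$ be the semicircle law on $[-2,2]$. Let $y,y'$ be deterministic vectors with bounded entries, and let $\phi$ be continuous near $[-2,2]$. We claim that
$$\tfrac1ny^T\phi(\tilde W)y'-\tfrac1ny^Ty'\int\phi\,d\sigma\to0.\tag{8}$$
We also claim that $u=\phi(\tilde W)y$ is *flat*, meaning that $\sum_iu_i^21\{|u_i|>b_n\}=o(n)$ whenever $b_n\to\infty$. By Step 1 and polynomial approximation, it suffices to take $\phi(x)=x^k$.

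First consider $W$. Only walks that use each of their $e$ edges at least twice contribute to $\mathbb E\,y^TW^ky'$. Each shape of walk contributes $O(nD^{e-k/2})$. The terms of order $n$ are the doubly traversed trees, which give the semicircle moments. The same count shows that the variance is $O(n)$ and that $\mathbb E(W^ky)_i^4=O(1)$. This proves both claims for $W^k$.

To pass to $\tilde W$, let $|W|$ be the entrywise absolute value. Counting walks gives $\mathbb E(|W|^s\mathbf1)_i^4\le C_sD^{2s}$. Only walks meeting $T$ distinguish $W$ from $\tilde W$, so Hölder's inequality gives
$$\mathbb E\|(W^k-\tilde W^k)y\|^2\le C\sum_{s=0}^{2k}\mathbb E\sum_{i\in T}(|W|^s\mathbf1)_i(|W|^{2k-s}\mathbf1)_i\le C_knD^ke^{-c\sqrt D}=o(n).$$

*Step 3: part (a).* Fix $x>2$. The number of eigenvalues of $\tilde W+(1+s)S$ above $x$ equals the number of eigenvalues of $(1+s)Z^T(x-\tilde W)^{-1}Z/n$ above one. By (8), the latter matrix tends to
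$$(1+s)\,\frac{x-\sqrt{x^2-4}}2\,\operatorname{diag}(\theta_a).$$
This identifies the outliers and bounds the other eigenvalues by $2+o(1)$.

For the lower bound, choose nonzero continuous functions $\phi_a$ with disjoint supports in $[2-\epsilon,2]$. The vectors $\phi_a(\tilde W)\mathbf1$ are orthogonal, and are nonzero by (8). On their span the Rayleigh quotient is at least $2-\epsilon$. Now use (7).

*Step 4: part (b).* Let $z^{(a)}$ be column $a$ of $Z$. For $a\le d$, take $u_a=(\rho_a-\tilde W)^{-1}z^{(a)}$ if $\theta_a>1$, and $u_a=\phi_a(\tilde W)\mathbf1$ otherwise. These vectors are flat and asymptotically orthogonal. In the first case (8) gives $Su_a=z^{(a)}+o(\sqrt n)$, so $Mu_a=\rho_au_a+o(\sqrt n)$.

Normalize so that $\|u_a\|^2=\rho_an$, and form the matrix $U$ with these columns. Zero the rows of norm above $D^{1/8}$. By flatness this changes $U$ by $o(\sqrt n)$. For $V=D^{-1/4}U$, equation (6) gives $F/n\ge\Phi-C\epsilon-o(1)$.

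*Step 5: part (c).* Now $T=\emptyset$ whp. Fix a compact interval in $(2,\infty)$ containing $\rho_1,\dots,\rho_d$ in its interior. For $x$ in this interval and a deterministic bounded vector $y$, put $G=(x-W)^{-1}$ and $h=Gy$. Let $h^{(i)}$ be the corresponding vector with node $i$ removed. The Schur complement formulas are
$$h_i=G_{ii}\Big(y_i+\sum_{j\ne i}W_{ij}h_j^{(i)}\Big),\qquad h_j^{(i)}=h_j-\frac{G_{ji}}{G_{ii}}h_i.$$
Whp $cI\preceq G\preceq CI$, so $\|h^{(i)}\|_\infty\le C\|h\|_\infty$ and $\|h^{(i)}\|\le C\sqrt n$. Row $i$ of $W$ is independent of $h^{(i)}$. Outside a further event of probability $n^{-5}$, Bernstein's inequality gives
$$\|h\|_\infty\le C\sqrt{\log n}+\frac{C\log n}{\sqrt D}\|h\|_\infty .$$
Hence $\|h\|_\infty\le C\sqrt{\log n}$.

Apply this to every column of the bounded-entry matrix $n\bar M$, where $\bar M=(P-pJ)/\sqrt D$, and to every $x$ in a grid of mesh $1/n$. It extends to the whole interval because $\|\partial_xh\|\le C\sqrt n$. Since $e_a=(\lambda_a-W)^{-1}\bar Me_a$ and $\|e_a\|_1\le\sqrt n$, we obtain $\|e_a\|_\infty\le C\sqrt{\log n/n}$.

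Thus (6) applies to $X=\frac n{\sqrt D}\sum_ab_ae_ae_a^T$, uniformly for bounded $b$, and gives
$$F/n=\sum_a(\rho_ab_a/2-b_a^2/4)+o(1).$$
As $F$ is concave in $b$, its maximizer tends to $(\rho_a)$ and its maximum divided by $n$ tends to $\Phi$. ∎

**Proof of Lemma 2.** Let $I=\{i:X_{ii}\le t\}$, and let $X_I$ be the corresponding principal submatrix. Expanding the exponential,
$$\sum_{i,j\in I}(e^{X_{ij}}-1-X_{ij})=\sum_{k\ge2}\frac1{k!}\Big\|\sum_{i\in I}v_i^{\otimes k}\Big\|^2\ge\frac12\|X_I\|_F^2.$$
The diagonal terms total at most $ne^t$. By (1), the pairs within $I$ contribute at least $(1-o(1))\frac p2\|X_I\|_F^2-o(n)$ to $\Pi$.

Outside $I$, some cone carries diagonal mass $m'\ge m_t/N$. Its inner products lie in $[t/2,K]$. By (2) and $Kp\to0$, for large $n$ we have $f(x)\ge\omega_tpx^2$ on this interval, where $\omega_t\to\infty$ as $t\to\infty$. Within the cone,
$$\sum_{i\ne j}X_{ij}^2\ge\tfrac14(m'^2-Km')\ge\tfrac18(m'^2-K^2).$$
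Since $pK^2=o(n)$, these pairs contribute at least $\omega_tp\,m_t^2/(8N^2)-o(n)$.

Finally, $\|X\|_F=\|V^TV\|_F\le\|X_I\|_F+m_t$, so
$$\|X_I\|_F^2\ge(1-\epsilon/2)\|X\|_F^2-2m_t^2/\epsilon.$$
Choose $t$ with $\omega_t\ge8N^2(1+1/\epsilon)$. ∎

**Proof of Lemma 3.** Let $\mathcal G$ be the sum of $\log(g(X_{ij})/p)$ over the edges meeting $H$, and put $\nu=R/n$. Then
$$F(X)-F(X^L)\le\mathcal G-R+2D|H|.\tag{9}$$

Number the hubs by decreasing length $r_1\ge r_2\ge\cdots$, and let $k_0=20N$. For $k_0\le k\le|H|$, the cone partition and (4) give $ck^2$ non-edges with $X_{ij}\ge r_k^2/2$. Each contributes at least $r_k^2/2-\log(1/p)\ge r_k^2/4$ to $R$. Hence
$$r_k\le\frac{C\sqrt{\nu n}}k,\qquad|H|\le\max\big(k_0,\,C\sqrt{\nu n/K}\big).\tag{10}$$
In particular $p|H|\le\max(k_0p,h)$, where $h=C\sqrt{\nu\Gamma}$. Thus $D|H|=o(n)(1+\nu)$, and by (9) it suffices to prove
$$\mathcal G\le R/4+o(n)(1+\nu+\tau).\tag{11}$$

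If $D\le n^{1/3}$, this follows from $\mathcal G\le|H|\Delta\log n$ and (10). Assume $D>n^{1/3}$, so that $\Delta\le3D$ and $\|W\|\le3$ whp. Edges inside $H$, and edges meeting the first $k_0$ hubs, contribute at most
$$(|H|^2+3k_0D)\log n=o(n)(1+\nu).$$
Split the other hubs into groups $H_k=H\cap\{k+1,\dots,2k\}$, for $k=k_0,2k_0,4k_0,\dots$ below $|H|$.

Fix a group. Assign each $j\in L$ to the cell $\xi(j)=\lfloor r_kv_j\rfloor\in\mathbb Z^d$, and let $n_\xi$ be the number of nodes in cell $\xi$. For $i\in H_k$, the value $X_{ij}$ varies by at most $\sqrt d$ within a cell, and $\log g$ is 1-Lipschitz. Let $R_i$ be the part of $R$ coming from pairs between $i$ and $L$. Since $g\le\log\frac1{1-g}$,
$$n_{\xi(j)}\,g(X_{ij})\le e^{\sqrt d}\sum_{j'\in L}g(X_{ij'})\le e^{\sqrt d}(3D+R_i).$$
Therefore
$$\log\frac{g(X_{ij})}p\le\sqrt d+\log\Big(3+\frac{R_i}D\Big)+\log\frac n{n_{\xi(j)}}.\tag{12}$$
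Summed over the at most $3D$ edges at $i$, the first two terms give at most $CD+R_i/4$. Their total over all hubs is within the bound (11).

For the last term, put $w_\xi=(1+\|\xi\|)^{-d-1}$, which is summable over $\mathbb Z^d$. We have
$$0\le\log(n/n_\xi)\le\log_+(nw_\xi/n_\xi)+\log(1/w_\xi).$$
Using $\log_+^2x\le x$, and then Jensen's inequality,
$$\sum_{j\in L}\log^2\frac n{n_{\xi(j)}}\le Cn+C\sum_{j\in L}(1+r_k\|v_j\|)^{1/2}\le Cn\big(1+r_k\sqrt\tau D^{-1/4}\big)^{1/2}.$$
Write $y=kp\le h$. By (10), the quantity in the last parentheses is at most $C(1+\tau)^{1/2}h/y$. Also
$$\|A\mathbf1_{H_k}\|\le3\sqrt{Dk}+2pk\sqrt n\le C\sqrt n\,(y^{1/2}+y).$$
By Cauchy–Schwarz, the last term of (12), summed over the edges between $H_k$ and $L$, is at most
$$Cn\,(y^{1/4}+y^{3/4})\,h^{1/4}(1+\tau)^{1/8}.$$
The values of $y$ form a geometric sequence bounded by $h$. The sum over all groups is therefore at most
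$$Cn(h^{1/2}+h)(1+\tau)^{1/8}\le Cn\Gamma^{1/4}(1+\nu+\tau).$$
This proves (11). ∎

**Proof of Lemma 4.** Write $\Pi=\Pi(X^L)$. Then
$$F(X^L)=\frac n2\langle M,Y\rangle-\frac12\Pi+\sum_{\text{deleted edges}}X^L_{ij}.$$
If $D>\log^3n$, whp no edge is deleted. Otherwise $K\le2\log^2n$, and (2) gives $f(x)\ge cpx^6$ on $[0,K]$. By (3), the ordered diagonal entries of $X^L$ satisfy $s_k^2\le C(\Pi/p)^{1/3}k^{-2/3}$ for $k\ge2N$. Hence
$$\sum_ks_k^2\le2NK^2+Cn\Big(\frac{\Pi}{nD}\Big)^{1/3}\le C(n+\Pi).$$
By (5) and Cauchy–Schwarz, the deleted edges contribute at most $\frac12\sum_i\delta_iX^L_{ii}=o(n+\Pi)$.

In both cases,
$$F(X^L)\le\frac n2\langle M,Y\rangle-\frac{1-o(1)}2\,\Pi+o(n).$$
Apply Lemmas 2 and 3, using $p\|X^L\|_F^2=n\|Y\|_F^2$ and $\tau\le\sqrt d\|Y\|_F$. ∎

**Proof of Lemma 5.** Comparing Lemma 4 with Lemma 1(a,b) gives $\|Y\|_F\le C$ whp, $Q(Y)\to\Phi$ and $R=o(n)$. It also shows that $\sqrt D\,m_t(\hat X^L)/n$ is whp below any prescribed positive constant, for a suitable fixed $t$.

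*Step 1: approximate eigenvectors.* Write $Y=UU^T$, where $U$ has rows $D^{1/4}\hat v_j/\sqrt n$ on $L$ and zero rows on $H$. Rotate so that its columns $u_a$ are orthogonal, with $\gamma_a=\|u_a\|^2$ decreasing. Von Neumann's trace inequality gives
$$Q(Y)\le\frac14\sum_{a\le d}\big(\lambda_a^2-(\gamma_a-\lambda_a)^2\big),$$
so $\gamma_a\to\rho_a$.

The function $U\mapsto Q(UU^T)$ has bounded second derivatives on bounded sets, and $U$ is within $o(1)$ of maximizing it. Its gradient $MU-UU^TU$ therefore tends to zero. This gives $\|Mu_a-\rho_au_a\|\to0$.

By (8), $S\tilde W^k\mathbf1=o(\sqrt n)$ for every $k$, so $M^k\mathbf1=\tilde W^k\mathbf1+o(\sqrt n)$. Hence
$$\frac{|\mathbf1^Tu_a|}{\sqrt n}\le C\Big(\int(x/\rho_a)^{2k}d\sigma\Big)^{1/2}+o(1).$$
Letting $k\to\infty$ gives $\mathbf1^Tu_a=o(\sqrt n)$.

*Step 2: every half-space carries mass.* Let $I=\{j\in L:\hat X_{jj}\le t\}$. We claim that for suitable constants $t$ and $\eta>0$, whp
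$$\sum_{j\in I}(\hat v_j\cdot w)_+^2\ge\eta n/\sqrt D\qquad\text{for every unit vector }w.\tag{13}$$

Let $y$ be $Uw$ with the coordinates outside $I$ set to zero. Step 1 gives $(Uw)^TMUw\ge4-o(1)$. Fix $t$ large enough that $y^TMy\ge3.5$ for all $w$. Since $|L\setminus I|=O(n/\sqrt D)$, we also have $\mathbf1^Ty=o(\sqrt n)$.

If (13) fails, then $\|y_+\|^2<\eta$, and so $\|y\|_1\le3\sqrt{\eta n}$. Let $y'$ keep only the entries of $y$ exceeding $\eta^{-1/4}/\sqrt n$ in modulus. Then
$$|\operatorname{supp}y'|\le3\eta^{3/4}n,\qquad\|y-y'\|^2\le3\eta^{1/4},\qquad y'^TSy'\le C\eta.$$
For small $\eta$, (7) gives $y'^T\tilde Wy'\ge3$. Setting the coordinates in $T$ to zero does not change this value, so we may assume that $y'$ vanishes on $T$.

On the other hand, take a fixed $x$ with $\|x\|\le C$ and $\|x\|_\infty^2\le t\sqrt D/n$. Then $x^TWx$ is a sum of independent centered terms bounded by $2t/n$, with total variance $O(1/n)$. Bernstein's inequality gives $\Pr(x^TWx>1)\le e^{-c_tn}$.

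On each support of size at most $3\eta^{3/4}n$, take a net of such vectors with small constant mesh. For small $\eta$ these nets have at most $e^{c_tn/2}$ points in total. Whp all of them satisfy $x^TWx\le1$. On the support of $y'$ the matrices $W$ and $\tilde W$ agree, and $\|\tilde W\|\le3$. Thus $y'^T\tilde Wy'\le2$. This contradiction proves (13).

*Step 3: the mass of the hubs.* Let $i\in H$ and write $\hat v_i=rw$ with $\|w\|=1$. The neighbors of $i$ account for at most $t\Delta=o(n/\sqrt D)$ of the sum in (13). For $x\ge0$ we have $\log\frac1{1-g(x)}\ge f(x)$. By (2) and $\hat v_j\cdot w\le\sqrt t$ on $I$,
$$R_i\ge c\,\frac n{\sqrt D}\min(r,pr^2).$$
If $r\ge1/p$, this is at least $cn/\Gamma$, contradicting $R=o(n)$. Hence $R_i\ge c\sqrt D\,r^2$. Summing over $H$ gives $\sum_{i\in H}\hat X_{ii}\le CR/\sqrt D=o(n/\sqrt D)$. ∎

**Proof of Theorem 1.** Part (i) follows from Lemmas 1 and 4, and part (iv) then follows from Lemma 1(c). By Lemma 5, $\|\sqrt D\hat X/n-Y\|_F\to0$ and $\|Y\|_F^2\to\sum_{a\le d}\rho_a^2$. It therefore suffices to study $Y$.

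For fixed $s\in(-1,1)$, Lemma 1(a) gives
$$Q(Y)+\frac s2\langle S,Y\rangle\le\frac14\sum_{a\le d}\rho((1+s)\theta_a)^2+o(1).$$
Subtract $Q(Y)=\Phi+o(1)$, and let $s\to0$ from both sides. Since $\rho$ is continuously differentiable,
$$\langle S,Y\rangle\to\sum_{a\le d}\theta_a\rho(\theta_a)\rho'(\theta_a)=\sum_{a\le d:\ \theta_a>1}(\theta_a^2-\theta_a^{-2}).$$
As $\|S\|_F^2\to\sum_a\theta_a^2$, this proves (ii).

Under the hypothesis of (iii), $\rho_d>\rho_{d+1}$. The vectors $u_a/\sqrt{\rho_a}$ then form an approximate orthonormal basis of the top $d$-dimensional eigenspace of $M$. Hence
$$\sum_{a\le d}\lambda_ae_ae_a^T=M\sum_{a\le d}\frac{u_au_a^T}{\rho_a}+o(1)=Y+o(1).\qquad∎$$

**Proof of Lemma 6.** Here $T=\emptyset$ and $\|B\|\le C\sqrt D$ whp.

*The case $d\ge2$.* For $1\le s,t\le m$, we use vectors $x_s,y_t$ of norm at most $\Lambda$ such that $x_s\cdot y_t=a_{st}\log m$, with
$$a_{tt}=1,\qquad a_{st}\le1,\qquad\sum_s(a_{st})_+\le3 .$$

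- For $d\ge3$, take $x_s=(1,s,s^2)$ and $y_t=(1-t^2,2t,-1)\log m$, padded with zeros. Then $a_{st}=1-(s-t)^2$. Take $\Lambda=3m^3$ and $m=\lfloor\min(\Gamma^{1/12},1/p)\rfloor$.
- For $d=2$, take $x_s=(2^s,4^s)$ and $y_t=(2^{1-t},-4^{-t})\log m$. Then $a_{st}=2^{1+s-t}-4^{s-t}$. Take $\Lambda=2\cdot4^m$ and $m=\lfloor\min(\frac16\log\Gamma,1/p)\rfloor$.

In both cases $\Lambda^4=O(\Gamma)$. Encoding neighbors by a polynomial is a device from the theory of sign rank, which was used for exact logistic embeddings in [11].

Fix $m$ disjoint blocks of $b=\lfloor1/(mp)\rfloor$ nodes each. Their total size lies between $1/(2p)$ and $1/p=o(n)$. Place block $s$ at $\Lambda D^{1/4}x_s$. If an outside node has exactly one neighbor in the blocks, and that neighbor is in block $t$, place it at $y_t/(\Lambda D^{1/4})$. Place all other nodes at the origin.

Whp at least $n/4$ outside nodes have exactly one such neighbor. The pairs between each of them and the blocks contribute
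$$\log m-b\sum_s\log\big(1+p(m^{a_{st}}-1)\big)\ge\log m-bp(m-1)\sum_s(a_{st})_+\ge\log m-3.$$
Pairs of block nodes contribute at most $p^{-2}\Lambda^4\sqrt D=n\Lambda^4/\Gamma=O(n)$ in modulus. Outside nodes have squared length at most $D^{-1/2}$, so their pairs contribute at most $\|B\|n/\sqrt D+Cn^2p/D=O(n)$ in modulus. Thus $F^*\ge\frac n4\log m-Cn$.

*The case $d=1$.* Fix constants $\epsilon,m,\Lambda$. Take disjoint blocks $0,\dots,m$ of sizes $\lfloor c_s/p\rfloor$, where $c_0=1/5$ and $c_s=\epsilon$ for $s\ge1$. Put $x_s=\Lambda^{-s}$.

For an outside node $j$, let $N_s$ count its neighbors in block $s$. If $N_0\ge1$, set $y_j=\log5$. Otherwise set $y_j=-\Lambda^{t-1/2}$, where $t$ is the first index with $N_t\ge1$, or $t=m+1$ if there is none. Place block $s$ at $(\Gamma D)^{1/4}x_s$ and node $j$ at $(\Gamma D)^{-1/4}y_j$.

By the same estimates as before, pairs of block nodes and pairs of outside nodes contribute $O(n/\sqrt\Gamma)=o(n)$. The pairs between $j$ and the blocks contribute
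$$\sum_s\big[N_sx_sy_j-c_s(e^{x_sy_j}-1)\big]+o(1).$$
These contributions are independent over $j$ and have bounded variance. Their average converges to the mean computed with independent $N_s\sim\text{Poisson}(c_s)$.

As $\Lambda\to\infty$, the sum tends to $N_0\log5-\frac45$ if $N_0\ge1$, and to $\frac15+\epsilon(t-1)$ otherwise. The means converge by dominated convergence. Given $N_0=0$, the mean of $\epsilon(t-1)$ is $\epsilon\sum_{s=1}^me^{-s\epsilon}$, which can be made arbitrarily close to one. The mean contribution can therefore be made arbitrarily close to
$$\tfrac15(\log5-4)+2e^{-1/5}=1.159\ldots\qquad∎$$

**Proof of Theorem 2.** Part (i) follows from Lemma 6. So does the assertion for $d=1$, because $\rho(1.45)^2/4<1.145$.

*Part (ii).* Put $\hat\tau=\sqrt D\operatorname{tr}\hat X/n$. We have
$$2F(\hat X)+\Pi(\hat X)=\langle B,\hat X\rangle\le C\hat\tau n.$$
By (i), $\hat\tau\to\infty$ and $\Pi(\hat X)\le C\hat\tau n$.

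Let $\epsilon=\min(\hat\tau,n)^{-1/8}$, and let $s$ be the $\lceil\epsilon n\rceil$th largest diagonal entry of $\hat X$. By (2) and (3), $\min(s,ps^2)\le C\hat\tau/(\epsilon^2n)$. Hence
$$s\sqrt D\le\frac{C\hat\tau\sqrt D}{\epsilon^2n}+\frac{C\sqrt{\hat\tau}}\epsilon=o(\hat\tau).$$
The nodes outside the top $\lceil\epsilon n\rceil$ thus carry mass at most $ns=o(\operatorname{tr}\hat X)$.

Splitting $\hat V$ into these two sets of rows, and using the boundedness of the $z_i$, gives $\|Z^T\hat V\|_F^2=o(n\operatorname{tr}\hat X)$. Since $\|\hat X\|_F\ge\operatorname{tr}\hat X/\sqrt d$ and $\|ZZ^T\|_F\ge cn$, the correlation tends to zero.

*Part (iii).* Suppose that for every unit vector $w$, at least $\eta n$ nodes satisfy $D^{1/4}v_j\cdot w\ge\eta$. We show that whp every such $X$ has $F(X)\le C_\eta n$. By (i), this excludes ML embeddings.

Define $H$, $L$ and $\tau$ as in Section 2.2, but with $K=p^{-1/2}$. By Lemma 2,
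$$F(X^L)\le n(1+C\tau-c\tau^2).$$
If $|H|\ge N\log n$, the cone partition and (4) show that the pairs within $H$ contribute at most $|H|^2(\log(1/p)-cK)<0$. They therefore always contribute at most $C\log^3n$. If $|H|\ge\eta n/2$, the same estimate gives $F(X)\le n^2(\log(1/p)-c\eta^2K)<0$. We may thus assume $|H|<\eta n/2$.

For $i\in H$, put $x_i=D^{-1/4}\|v_i\|$. At least $\eta n/3$ non-neighbors $j\in L$ satisfy $X_{ij}\ge\eta x_i$. If $x_i>1/p$, the pairs between $i$ and $L$ contribute at most $n\log(1/p)-\eta^2n/(3p)<0$.

For the remaining hubs, put $\tau'=p\sum_ix_i^2$. By (2), their penalty against $L$ is at least $c_\eta n\tau'$. Their linear term against $L$ is at most $Cn\sqrt{\tau\tau'}$, because $\|B\|\le C\sqrt D$. Their net contribution is thus at most $C_\eta n\tau$. Altogether,
$$F(X)\le n(2+C_\eta\tau-c\tau^2)\le C'_\eta n.\qquad∎$$

## References

[1] L. O'Connor, M. Médard and S. Feizi. Maximum likelihood latent space embedding of logistic random dot product graphs. arXiv:1510.00850.

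[2] Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685.

[3] Z. Ma, Z. Ma and H. Yuan. Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research* 21, 2020.

[4] J. Li, S. Wu, C. Cui, G. Xu and J. Zhu. Statistical inference on latent space models for network data. arXiv:2312.06605.

[5] Y. Tian, J. Sun and Y. He. Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677.

[6] T. Lesieur, F. Krzakala and L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. arXiv:1507.03857.

[7] C. Grant, A. Jagannath and J. Ko. Pseudo-maximum likelihood theory for high-dimensional rank one inference. arXiv:2503.01708.

[8] F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945, version of December 2018.

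[9] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27, 2005.

[10] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics* 227, 2011.

[11] S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.
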